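# Conditional and oracle lower bounds for minimizing travel time in consistent time-dependent networks with waits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of travel time in a consistent time-dependent network with a bound on the total waiting time. For piecewise linear travel times with $R$ breakpoints, Omer and Poss solve this problem with $\mathcal O(nR)$ shortest path searches. We determine limits on improving their running time and on relaxing their linearity assumption. First, time $(Rm)^{1-o(1)}$ is necessary on planar acyclic networks with $m$ arcs and $R\approx m^c$, for every fixed $c\ge1$, unless formula satisfiability can be decided exponentially faster than by exhaustive search. This matches the known algorithms when waiting is unlimited or confined to the origin. Second, for piecewise polynomial travel times, $L$ bits of the optimum can be computed in time quasi-polynomial in $L$ and the input length, while a single quadratic arc excludes polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. Third, for convex travel times given by an oracle, computing $\mathcal O(n\log n)$ bits of the optimum requires $2^{\Omega(n)}$ evaluations, unconditionally.

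**keywords:** Time-dependent networks; Shortest paths; Wait; Breakpoint; Lower bounds; Parametric optimization.

## 1 Introduction

In a time-dependent network, the time needed to cross an arc depends on when the arc is entered. A driver can then spend less time on the road by stopping until traffic eases. Omer and Poss [16] formalize this as the problem TDSPW: go from an origin $o$ to a destination $d$, wait at most $W$ time units in total, and minimize the time spent moving. They give a polynomial algorithm for travel times that are consistent and piecewise linear.

Two questions arise from their result. The algorithm searches the whole graph for every breakpoint, so one may hope to share work between searches and approach linear time. One may also hope that linearity is only a convenience, and that splines or convex curves are equally tractable. This article gives lower bounds against both hopes.

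### 1.1 Context and previous works

The algorithm of [16] runs in $\mathcal O(n\times R\times SPP(n,m))$, where $SPP(n,m)=\mathcal O(m+n\log n)$ is the cost of one shortest path search. Two special cases are known to take only $\mathcal O(R)$ searches' worth of time: waiting at the origin alone, due to Foschini et al. [6], and unlimited waiting, due to He et al. [9, 10]. Some variants with other restrictions on the waits are $\mathcal{NP}$-hard [9, 15]. We know of no published superlinear lower bound for TDSPW or for these two special cases.

The closest lower bounds concern the size of a function. When arc weights are affine in a parameter, the shortest path length can have $n^{\Omega(\log n)}$ pieces, as shown by Carstensen [4] and Mulmuley and Shah [13]. Gajjar and Radhakrishnan [7] proved this for planar graphs, and Foschini et al. [6] transferred it to arrival times. The matching upper bound is due to Gusfield [8], and was applied to a nonlinear path objective in [14]. These counts do not by themselves bound the cost of TDSPW, since its algorithms never list the pieces.

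Our conditional bounds start from satisfiability, in the manner of [1, 17]. The choice of hypothesis matters, because the APSP hypothesis [2] and the Exponential Time Hypothesis (see the account in [5]) have recently been refuted. We use neither. It remains open whether CNF formulas $\varphi$ of unbounded width on $N$ variables can be decided in time $2^{(1-\alpha)N}|\varphi|^{\mathcal O(1)}$ for some $\alpha>0$ [12], and whether $\mathrm{FPT}=\mathrm W[1]$ [11]. Even time $2^{o(N)}$ for formulas of polynomial size is conjectured to be impossible [18].

### 1.2 Definitions and notations

Let $G=(V,A)$ have $n$ nodes and $m$ arcs, with $d\neq o$ reachable from $o$. Each arc $e$ has a positive continuous travel time $C_e(t)$, defined for $t\ge0$ and constant for large $t$. We always assume *consistency*, meaning that $t+C_e(t)$ is non-decreasing. A *path-with-waits* starts at $o$ at time $0$ and may wait at any node. We denote by $T_d(W)$ the least travel time of a path-with-waits to $d$ whose total wait is at most $W$. TDSPW asks for this value.

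Piecewise linear and piecewise polynomial functions are given by all their breakpoints and coefficients, which are rational. We denote by $R$ the total number of breakpoints and by $I$ the bit length of the instance. Running times refer to the word RAM.

A *formula* $\varphi$ is a tree of binary AND and OR gates with $|\varphi|$ literals as leaves. The *orthogonal vectors* problem gives two sets of $M$ Boolean vectors and asks for one vector from each with inner product zero. We write $[j]=\{1,\dots,j\}$.

### 1.3 Contributions

Our main result is that the product $Rm$ cannot be avoided.

**Theorem 1.** *Fix $c\ge1$ and $\alpha>0$. Suppose that TDSPW with piecewise linear travel times can be solved in time $\mathcal O((Rm)^{1-\alpha})$ on planar acyclic networks with $m^{c-\alpha}\le R\le m^{c+\alpha}$. Then, for some $\alpha'>0$,*

1. *satisfiability of formulas $\varphi$ on $N$ variables can be decided in time $2^{(1-\alpha')N}|\varphi|^{\mathcal O(1)}$, and*
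2. *orthogonal vectors in dimension $o(\log^2M)$ can be decided in time $\mathcal O(M^{2-\alpha'})$.*

*The same holds if waiting is unlimited, or is allowed only at $o$.*

The hard instances are simple in other respects too. One arc is convex, and every other arc has at most one breakpoint. All slopes lie in $[-1/32,1/32]$, and all numbers have $\mathcal O(\log^2 m)$ bits.

If either conclusion of Theorem 1 is false, the algorithms of [6, 9, 10] for the two special cases are therefore optimal on these networks up to a factor $m^{o(1)}$. Likewise, at most a factor $n^{1+o(1)}$ can be removed from the bound of [16]. We do not study that last factor, nor dense networks, nor the case where $R$ is much smaller than $m$.

The next two results concern the linearity assumption.

**Theorem 2.** *Consider the task of computing $T_d(W)$ within $2^{-L}$ when travel times are piecewise polynomial.*

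1. *It can be done in time $(I+L)^{\mathcal O(\log n)}$.*
2. *Restrict to planar acyclic networks in which one arc has a quadratic piece and all other pieces are affine. Time $(I+L)^{o(\log n)}$ would decide satisfiability of formulas of size $2^{\mathcal O(\sqrt N)}$ on $N$ variables in time $2^{o(N)}$. Time $(I+L)^{\mathcal O(1)}$ would imply $\mathrm{FPT}=\mathrm W[1]$.*

**Theorem 3.** *Let the travel times be given by an oracle returning values and one-sided derivatives. Suppose they are convex on an interval that contains every feasible trip. For $n=3k+2$, there are acyclic series-parallel instances and an $L=\mathcal O(n\log n)$ for which computing $T_d(W)$ within $2^{-L}$ takes at least $2^k$ queries. A randomized algorithm with success probability $2/3$ needs at least $2^k/3$ queries.*

Theorem 1 and the hardness part of Theorem 2 rest on one construction. It is a planar graph with affine weights that reads $k^2$ bits of the departure time using $2^{\mathcal O(k)}$ arcs. We borrow the recursion through a mirrored copy from [4, 13], and the use of convex jump costs to obtain planarity from [7]. What we add is an exact identity: the optimal paths are tangent to a single parabola, and every other path stays above it by a margin. One convex arc then cancels the parabola and exposes the outcome of a Boolean computation.

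### 1.4 Outline

Section 2 converts parametric weights into travel times and formulas into graphs. Section 3 builds the graph that reads the departure time, and Section 4 derives Theorem 1. Section 5 proves Theorems 2 and 3. Two technical proofs are deferred to the appendices.

## 2 Preliminaries

We first show that it suffices to work with additive weights depending on a common parameter. The scaling is that of [6]. We also tilt the functions so that waiting after the origin never helps.

Let $G_0$ be an acyclic digraph with terminals $s$ and $d$, in which every path from $s$ to $d$ has exactly $\ell\ge1$ arcs. Let $X$ be a positive integer. We are given weights $w_e$ on $[0,X+1]$ and a function $h$ on $[0,X]$. Let $Z\ge\max\{\ell,X+1\}$ be an integer such that all these functions are $Z$-Lipschitz and bounded by $Z$ in absolute value. Define

$$\mu=\min_{0\le x\le X}\Big\{h(x)+\min_{p}\sum_{e\in p}w_e(x)\Big\},$$

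where $p$ ranges over the paths from $s$ to $d$. Add a node $o$ and an arc $(o,s)$. With $\varepsilon=1/(64Z^5)$, set

$$\begin{aligned}
C_{os}(t)&=\varepsilon\big(2Z+h(\hat t)+\ell Z(X-\hat t)\big), &\hat t&=\min\{t,X\},\\
C_e(t)&=\varepsilon\big(2Z+w_e(\bar t)+Z\bar t\big), &\bar t&=\min\{t,X+1\}.
\end{aligned}\tag{1}$$

**Proposition 1.** *The travel times (1) are positive and $\frac1{32}$-Lipschitz, hence consistent, and every path from $o$ to $d$ has travel time at most $1$. Let $Y=2Z(\ell+1)+\ell ZX$. For every $W\ge X$,*

$$\mu\le T_d(W)/\varepsilon-Y\le\mu+1/4 .$$

*This remains true if waiting is allowed only at $o$.*

*Proof.* The function $C_{os}$ is non-increasing and $2\varepsilon Z^2$-Lipschitz, with values in $[\varepsilon Z,4\varepsilon Z^3]$. Every other $C_e$ is non-decreasing and $2\varepsilon Z$-Lipschitz, with values in $[\varepsilon Z,4\varepsilon Z^2]$. So every path takes at most $8\varepsilon Z^3\le1$. For $x\in[0,X]$ and a path $p$ from $s$ to $d$, the tilts cancel:

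$$C_{os}(x)+\sum_{e\in p}C_e(x)=\varepsilon\Big(Y+h(x)+\sum_{e\in p}w_e(x)\Big).\tag{2}$$

Consider a path-with-waits that leaves $o$ at time $t$, and let $x=\min\{t,X\}$. Its first arc costs $C_{os}(x)$, and it enters the other arcs after time $x$. Its cost is thus at least (2), which proves the lower bound.

Conversely, take $x$ and $p$ attaining $\mu$, wait $x$ at $o$, and follow $p$ without stopping. Every arc is entered by time $x+8\varepsilon Z^3$. The cost exceeds (2) by at most $\ell\cdot2\varepsilon Z\cdot8\varepsilon Z^3\le\varepsilon/4$. □

Next we describe Boolean computations by graphs. A *term* is a satisfiable, possibly empty, conjunction of literals.

**Definition 1.** A *program* of depth $D$ is an acyclic multigraph with a source and a sink, in which every source-sink path has $D$ arcs and every arc is labeled by a term. It *accepts* a vector if that vector satisfies all the terms along some source-sink path. It is *planar* if it has a plane drawing with both terminals on the outer face.

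**Proposition 2.** *A formula $\varphi$ is computed by a planar program with at most $|\varphi|^2$ arcs.*

*Proof.* Represent literals by arcs, AND by series composition and OR by parallel composition. Number the nodes $0,\dots,D$ in topological order, so that $D\le|\varphi|$. Subdivide each arc $(i,j)$ into $j-i$ arcs. One of them keeps the literal and the others get the empty term. □

## 3 Reading the departure time

Fix $k\ge1$ and let

$$B=2^k,\qquad H=kB,\qquad \beta=48\cdot8^kH,\qquad g_i=\beta^{k+1-i},\qquad X=\beta^{k+1}.$$

Split a vector $a\in\{0,1\}^{k^2}$ into $k$ blocks of $k$ bits. Let $a_i\in[B]$ be one plus the binary value of block $i$. The *code* of $a$ is $\langle a\rangle=\sum_{i=1}^kg_ia_i$. Codes are distinct multiples of $\beta$ and lie in $[\beta,X-\beta]$.

Our graph has rows $0,\dots,H$ and one station for each set $S\subseteq[k]$. For the parameter value $\langle a\rangle$, the intended path crosses station $S$ in row $\sum_{i\in S}a_i$. We first construct a cost that enforces this behavior.

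**Definition 2.** For $0\le j\le k$, a *labeling of order $j$* is a map $z$ from the subsets of $[j]$ to $\{0,\dots,H\}$. We set

$$\delta_i(z)=z(\{i\})-z(\emptyset),\qquad P(z)=\sum_{i\le j}g_i\delta_i(z).$$

The labeling is *additive* if $z(S)=z(\emptyset)+\sum_{i\in S}\delta_i(z)$ for all $S$.

A labeling $z$ of order $j+1$ splits into two labelings of order $j$, namely $z'(S)=z(S)$ and $z''(S)=z(S\cup\{j+1\})$. It is additive if and only if $z'$ and $z''$ are additive and have the same $\delta_1,\dots,\delta_j$.

We list the subsets in reflected Gray order. The list for $j=0$ is $(\emptyset)$. The list for $j+1$ is the list for $j$, followed by its reversal with $j+1$ added to each set. Let $S_j$ be the last set of the list for $j$. Consecutive sets differ in one element.

For a labeling $z$ of order $j$ and a real $x$, define

$$\begin{aligned}\Pi(z,x)&=\sum_{i\le j}g_i\big(z(\{i\})^2-z(\emptyset)^2\big)-2x\,z(\emptyset)\\&=2z(\emptyset)\big(P(z)-x\big)+\sum_{i\le j}g_i\delta_i(z)^2 .\end{aligned}\tag{3}$$

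Finally, set $\Phi_0(z,x)=x^2$ and

$$\begin{aligned}\Phi_{j+1}(z,x)={}&\Phi_j(z',x)+\Phi_j(z'',x)\\&+2^{j+1}g_{j+1}\Big[\Pi(z'',x)-\Pi(z',x)+g_{j+1}\big(z''(S_j)-z'(S_j)\big)^2\Big].\end{aligned}\tag{4}$$

**Lemma 1.** *Let $z$ be a labeling of order $j\le k$ and let $x\in\mathbb R$.*

1. *If $z$ is additive, then $\Phi_j(z,x)=2^j(x-P(z))^2$.*
2. *Otherwise, $\Phi_j(z,x)\ge4^{-j}\big((x-P(z))^2+g_j^2\big)$.*

*Proof.* See Appendix A. □

In the first expression of (3), each summand involves a single label and is affine in $x$. The square in (4) involves two consecutive sets of the Gray order. By induction,

$$\Phi_k(z,x)-2^kx^2=\sum_S\nu_S(z(S),x)+\sum_{(S,S')}\kappa_{SS'}\big(z(S')-z(S)\big)^2.\tag{5}$$

The last sum is over consecutive sets, and $\kappa_{SS'}=2^ig_i^2$ when they differ in element $i$. Each $\nu_S(r,\cdot)$ is affine, with integer coefficients of $\mathcal O(k^2)$ bits that are computed from (4) in time polynomial in $k$.

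Expression (5) can be realized as the length of a path. Given a term $\theta$ on $k^2$ variables, the *gadget* of $\theta$ is a sequence of columns, each with one node per row. Arcs join consecutive columns as follows, with the sets $S$ taken in Gray order.

- The *station* $S$ is one step. It has an arc from row $r$ to row $r$ of weight $\nu_S(r,x)$, for each $r$.
- Between consecutive stations $S$ and $S'$ there are $B$ steps. Step $l$ has arcs $r\to r$ of weight $0$ and diagonal arcs of weight $\kappa_{SS'}(2l-1)$. The diagonals are $r\to r+1$ if $S\subset S'$, and $r\to r-1$ otherwise, whenever both rows exist.
- At station $\{i\}$, we keep the arc in row $r$ only if $r\in[B]$ and the $k$ bits of $r-1$ agree with the literals of $\theta$ on block $i$.

The entry of the gadget is row $0$ of the first column. Its exit is a new node, reached from each node of the last column by an arc of weight $0$. The gadget has $\mathcal O(k8^k)$ arcs, and all entry-exit paths have the same number of arcs. The diagonals of any one step are parallel, so the gadget is planar with its terminals on the outer face.

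**Proposition 3.** *Let $\Gamma$ be a planar program of depth $D$ on $k^2$ variables, and let $\lambda=2^kD$. Replace each arc of $\Gamma$ by the gadget of its term. The resulting graph is planar and acyclic, and its shortest source-sink distance $\operatorname{dist}(x)$ has the following properties.*

1. *$\operatorname{dist}(x)+\lambda x^2\ge0$ for all real $x$.*
2. *Equality holds at $x=\langle a\rangle$ whenever $\Gamma$ accepts $a$.*
3. *If $\operatorname{dist}(x)+\lambda x^2<1$, then $|x-\langle a\rangle|<1$ for some accepted $a$.*

*Proof.* Planarity and acyclicity are inherited from $\Gamma$ and the gadgets.

A path through a gadget defines a labeling $z$ with $z(\emptyset)=0$, where $z(S)$ is its row at station $S$. Moving $q$ rows between two stations uses diagonals in $q$ different steps. This costs at least $\kappa_{SS'}q^2$, with equality for the first $q$ steps. By (5), the path has weight at least $\Phi_k(z,x)-2^kx^2$.

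A source-sink path $p$ crosses $D$ gadgets, with labelings $z_1,\dots,z_D$. Hence

$$\sum_{e\in p}w_e(x)+\lambda x^2\ge\sum_{l=1}^D\Phi_k(z_l,x).\tag{6}$$

All terms on the right are non-negative by Lemma 1, which gives item 1.

If $a$ satisfies $\theta$, the labeling $z(S)=\sum_{i\in S}a_i$ is realized in the gadget of $\theta$ by a path of weight exactly (5). Using it along an accepting path of $\Gamma$ gives equality in (6). Every term then vanishes at $x=\langle a\rangle$, which proves item 2.

Now suppose that the left side of (6) is below $1$. Since $4^{-k}g_k^2\ge1$, every $z_l$ is additive and satisfies $|x-P(z_l)|<1$. By the restriction at the stations $\{i\}$, the number $P(z_l)$ is the code of a vector satisfying the $l$-th term. Distinct codes are at least $\beta$ apart, so all these vectors coincide. This common vector is accepted, proving item 3. □

## 4 Piecewise linear travel times

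We now use the breakpoints of one arc to list the inputs on which a program is evaluated.

**Proposition 4.** *Let $\Gamma$ be a planar program on $k^2$ variables with $|\Gamma|$ arcs and depth $D$, and let $\mathcal A\subseteq\{0,1\}^{k^2}$. One can build a planar acyclic piecewise linear instance of TDSPW whose value tells whether $\Gamma$ accepts a member of $\mathcal A$. It satisfies*

$$|\Gamma|\le m=\mathcal O(|\Gamma|k8^k),\qquad|\mathcal A|\le R\le|\mathcal A|+m.$$

*Its numbers have $\mathcal O(k^2+\log D)$ bits, and it is built in time $(R+m)(k+\log m)^{\mathcal O(1)}$.*

*Proof.* Take the graph of Proposition 3. Let $h$ be the linear interpolation of $\lambda x^2$ at $0$, at $X$, and at the codes of the members of $\mathcal A$. Apply Proposition 1 with $W=X$ and a suitable $Z=D\,2^{\mathcal O(k^2)}$. The first arc is convex with at most $|\mathcal A|+1$ breakpoints, and each of these codes is one of them. Every other arc has at most one breakpoint.

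The function $\operatorname{dist}$ is a minimum of affine functions, so $h+\operatorname{dist}$ is concave between interpolation points. Its minimum $\mu$ is therefore attained at an interpolation point, where $h(x)=\lambda x^2$. Any such point is either equal to a given code or at least $\beta$ away from it. By Proposition 3, $\mu=0$ if a member of $\mathcal A$ is accepted, and $\mu\ge1$ otherwise. Proposition 1 separates the two cases. □

*Proof of Theorem 1.* We may assume $\alpha<1$.

For item 1, fix a constant $\gamma>0$ that is small in terms of $c$ and $\alpha$. If $|\varphi|>2^{\gamma N}$, exhaustive search takes time $|\varphi|^{\mathcal O(1)}$. Otherwise, let $N_1=\lceil cN/(c+1)\rceil$ and $N_2=N-N_1$, and take the least $k$ with $k^2>N_1$. Let $\mathcal A$ consist of all assignments to the first $N_1$ variables, padded with zeros.

For each assignment to the last $N_2$ variables, take a copy of the program of Proposition 2. In it, replace each literal made true by the empty term, and each literal made false by a padding variable. Let $\Gamma$ be the parallel composition of these copies. It accepts a member of $\mathcal A$ exactly when $\varphi$ is satisfiable.

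Since $k8^k=2^{o(N)}$, Proposition 4 gives

$$2^{N_2}\le m\le2^{N_2+2\gamma N+o(N)},\qquad2^{N_1}\le R\le2^{N_1+2\gamma N+o(N)}.$$

For small $\gamma$ and large $N$, we have $m^{c-\alpha}\le R\le m^{c+\alpha}$. Building and solving the instance takes time

$$2^{(c/(c+1)+2\gamma+o(1))N}+2^{(1-\alpha)(1+4\gamma+o(1))N}.$$

This is $\mathcal O(2^{(1-\alpha')N})$ for some $\alpha'>0$ when $\gamma$ is small enough.

For item 2, pad the dimension to $k^2$ with $k=o(\log M)$, and let $\mathcal A$ be the first set. Cover the second set by $\mathcal O(M^{1-1/c})$ groups of $\lceil M^{1/c}\rceil$ vectors. For each group, let $\Gamma$ have one source-sink arc per vector $b$. Its term requires every coordinate in the support of $b$ to be zero. Proposition 4 gives $R=M^{1+o(1)}$ and $m=M^{1/c+o(1)}$. The total time over all groups is

$$M^{2-1/c+o(1)}+M^{2-\alpha(1+1/c)+o(1)}.$$

The last assertion holds because Proposition 1 is valid for every $W\ge X$, and also when waiting is confined to $o$. □

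## 5 Nonlinear travel times

### 5.1 One quadratic arc

Replacing the interpolation by the parabola itself makes one arc list all inputs at once.

*Proof of Theorem 2, item 2.* Given $\varphi$ on $N$ variables, let $k=\lceil\sqrt N\rceil$. Apply Propositions 2 and 3, and then Proposition 1 with $h(x)=\lambda x^2$. We get $\mu=0$ if $\varphi$ is satisfiable and $\mu\ge1$ otherwise. An estimate of $T_d(X)$ within $\varepsilon/4$ separates the two cases. The instance and this precision satisfy

$$2^k\le n\le I+L\le|\varphi|^{\mathcal O(1)}2^{\mathcal O(\sqrt N)}.$$

When $|\varphi|=2^{\mathcal O(\sqrt N)}$, time $(I+L)^{o(\log n)}$ is $2^{o(N)}$.

For the second claim, consider whether a graph on $v$ nodes has a clique of size $q$. This is expressed by a formula of size $(qv)^{\mathcal O(1)}$ on $N=q\lceil\log_2v\rceil$ variables: for each pair of positions, list the edges that the pair may spell. Since $\sqrt N\le q+\lceil\log_2v\rceil$, a polynomial algorithm would decide the question in time $2^{\mathcal O(q)}v^{\mathcal O(1)}$. □

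### 5.2 A matching algorithm

Composing polynomials along a path produces exponential degrees, so we work with approximations. We assume without loss of generality that $G$ has no parallel arcs.

Choose an integer $\hat C>n\max_{e,t}C_e(t)$, and add every missing arc with constant travel time $\hat C$. This does not change $T_d(W)$. Choose an integer $\Theta\ge2$ larger than $W+\hat C$ and than every breakpoint. Both integers can be found with $I^{\mathcal O(1)}$ bits.

Let $F_{uv}(t)$ be the earliest arrival at $v$ when leaving $u$ at time $t$, and let $c_{uv}(t)=F_{uv}(t)-t$. By consistency, $F_{uv}(t)$ is attained by a simple path without waits. We fix $\Lambda\ge1$, with $\log\Lambda=I^{\mathcal O(1)}$, such that every composition of at most $2n$ arc arrival functions is $\Lambda$-Lipschitz.

**Definition 3.** An *$\eta$-table* of a function $f$ is a partition of $[0,\Theta]$ into cells with rational endpoints, together with one rational polynomial per cell. Each polynomial must be within $\eta$ of $f$ on its closed cell.

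**Lemma 2.** *For $\eta=2^{-K}\le1$, $\eta$-tables of all the functions $F_{uv}$ can be computed in time $(I+K)^{\mathcal O(\log n)}$.*

*Proof.* See Appendix B. □

It remains to handle the waits and their budget. A *schedule* is a sequence of *legs* $(u_{i-1},u_i,t_i)$, for $i=1,\dots,r$, with $u_0=o$, $u_r=d$ and $t_1\ge0$. Its *gaps* $t_{i+1}-F_{u_{i-1}u_i}(t_i)$ must be non-negative. Its travel time is $C=\sum_ic_{u_{i-1}u_i}(t_i)$ and its end time is $E=F_{u_{r-1}d}(t_r)$. Its *value* is $\max\{C,E-W\}$.

**Lemma 3.** *Every schedule has value at least $T_d(W)$. Equality holds for some schedule whose nodes are distinct and whose departure times are at most $\Theta$.*

*Proof.* A schedule is a path-with-waits of total wait $E-C$. If $E-C\le W$, it is feasible and $T_d(W)\le C$. Otherwise, cancel its last $E-C-W$ units of waiting. By consistency it still arrives by time $E$, now with total wait $W$. Hence $T_d(W)\le E-W$.

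Conversely, an optimal path-with-waits has $E-W\le C=T_d(W)\le\hat C$, so $E\le\Theta$. Replace its cycles by waits, and its remaining arcs by legs with the same departure times. Neither $C$ nor $E$ increases. □

*Proof of Theorem 2, item 1.* Compute the $\eta$-tables, where $\eta$ is the largest power of two not exceeding $2^{-L}/(11n)$. Adding $\eta$ to their polynomials gives functions with $F_{uv}\le F^+_{uv}\le F_{uv}+2\eta$. Let $c^+_{uv}(t)=F^+_{uv}(t)-t$.

Using real root isolation [3], subdivide the cells so that each either has length at most $\eta/\Lambda$ or has $c^+_{uv}$ monotone on it. Call the resulting endpoints, over all pairs $(u,v)$, *anchors*. For every $u,v$ and $t\in[0,\Theta]$, there is then an anchor $\tau$ such that

$$c_{uv}(t')\le c_{uv}(t)+2\eta\quad\text{for all }t'\text{ between }t\text{ and }\tau.\tag{7}$$

We slide legs to anchors, much as [9, 10] slide them to breakpoints. Start from the optimal schedule of Lemma 3 and repeat the following operations.

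- If some gap is at most $2\eta$, merge its two legs into one that keeps the earlier departure time. The merged leg arrives no later than the second leg did.
- Otherwise, pick a leg, other than the last, that does not depart at an anchor. Move its departure toward the anchor given by (7). Stop when that anchor is reached or an adjacent gap falls to $2\eta$.

Each operation increases $C$ by at most $2\eta$ and does not increase $E$. Each move anchors a leg or is followed by a merge, and merges create no new departure times. So the process ends after at most $3n$ operations. The resulting schedule has value at most $T_d(W)+6n\eta$. Its gaps exceed $2\eta$, and all its legs but the last depart at anchors.

The algorithm considers sequences of anchored legs $(u,v,\tau)$, with $u\ne v$, that start at $o$. Such a leg may be followed by $(v,v',\tau')$ if $F^+_{uv}(\tau)\le\tau'$. For each anchored leg, it computes the least sum $\bar C$ of the costs $c^+$ over sequences ending with that leg. This is an acyclic shortest path problem. It then minimizes

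$$c^+_{vd}(t)+\max\{\bar C,\,t-W\}\quad\text{over }F^+_{uv}(\tau)\le t\le\Theta\tag{8}$$

within $\eta$, again by root isolation. It treats the empty sequence in the same way, with $v=o$, $\bar C=0$ and $0\le t\le\Theta$. It returns the least value found.

Every value of (8) is at least the value of an actual schedule, hence at least $T_d(W)$. The schedule constructed above is among those considered, and replacing $c$ by $c^+$ adds at most $2n\eta$ to its value. The total error is at most $11n\eta\le2^{-L}$. All steps take time polynomial in the size of the tables and in $I+L$. □

### 5.3 Convex travel times

If travel times are convex, the arrival time along a fixed path is a convex function of the waits, being a composition of non-decreasing convex maps. On a fixed path, TDSPW is thus a convex program, and an acyclic network has fewer than $2^n$ paths. We show that an exponential enumeration cannot be avoided.

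*Proof of Theorem 3.* Fix a twice continuously differentiable function $\sigma$ with $\sigma(y+1)=\sigma(y)+1$ for all $y$ and $\sigma(y)=0$ for $|y|\le1/4$. Let $c_0\ge16$ be an integer bound on $|\sigma''|$. In this proof we set $b=c_0(k+1)$, $g_j=b^{k+1-j}$ for $0\le j\le k$, and $X=g_0$. For $j\in[k]$, define

$$f_{j,0}(x)=x^2,\qquad f_{j,1}(x)=x^2+(k+1)g_j\big(2g_{j-1}\sigma(x/g_{j-1})+g_j-2x\big).$$

Both functions are convex, since $f_{j,1}''\ge2-2(k+1)c_0/b=0$.

Let $G_0$ be a chain of $k$ diamonds. The $j$-th diamond offers two routes of two arcs each. Their first arcs have weights $f_{j,0}$ and $f_{j,1}$, and their second arcs have weight $0$. Paths correspond to vectors $a\in\{0,1\}^k$.

Write $x_j(a)=\sum_{i\le j}a_ig_i$, which is a multiple of $g_j$. If $|x-x_k(a)|\le1$, then $|x-x_{j-1}(a)|\le2g_j\le g_{j-1}/4$, so $g_{j-1}\sigma(x/g_{j-1})=x_{j-1}(a)$. We also have

$$a_jg_j\big(2x_{j-1}(a)+g_j\big)=x_j(a)^2-x_{j-1}(a)^2.$$

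Summing over $j$ gives

$$x^2+\sum_{j=1}^kf_{j,a_j}(x)=(k+1)\big(x-x_k(a)\big)^2\quad\text{for }|x-x_k(a)|\le1.$$

The left side is convex, so it is non-negative everywhere. With $h(x)=x^2$ we therefore have $\mu=0$, attained at each of the $2^k$ points $x_k(a)$.

Let $\psi(y)=\max\{0,1-y^2/4\}^3$, which is twice continuously differentiable with $\psi''\le6/5$. The function $h_a(x)=x^2-\psi(x-x_k(a))$ is convex and gives $\mu\le-1$. It differs from $h$ only within distance $2$ of $x_k(a)$, and these $2^k$ intervals are disjoint.

Apply Proposition 1 to all these instances, with $W=X$ and a common $Z=(k+1)^{\mathcal O(k)}$. The network has $3k+2$ nodes. Its travel times are convex on $[0,X+1]$, which contains every feasible trip. The optimum is at least $\varepsilon Y$ for $h$, and at most $\varepsilon(Y-3/4)$ for each $h_a$. So no answer is within $\varepsilon/4$ of both, and $\log(4/\varepsilon)=\mathcal O(n\log n)$.

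Run an algorithm on the instance with $h$. Each query touches at most one of the intervals. If it makes fewer than $2^k$ queries, it misses some interval and gives the same answer on the corresponding $h_a$. If a randomized algorithm makes at most $q$ queries, some interval is touched with probability at most $q/2^k$. Succeeding with probability $2/3$ on both instances requires $q/2^k\ge1/3$. □

## A Proof of Lemma 1

We argue by induction on the order. Labelings of order $0$ or $1$ are additive, and item 1 is immediate for order $0$. Let $z$ have order $j+1\le k$, and write $g=g_{j+1}$, $P'=P(z')$ and $P''=P(z'')$.

Suppose first that $z$ is additive, and let $\delta=\delta_{j+1}(z)$. Then $z''=z'+\delta$ and $P''=P'$. By (3), $\Pi(z'',x)-\Pi(z',x)=2\delta(P'-x)$. Hence (4) equals

$$2^{j+1}\big[(x-P')^2+2g\delta(P'-x)+g^2\delta^2\big]=2^{j+1}(x-P'-g\delta)^2,$$

which is item 1.

Suppose now that $z$ is not additive. Define

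$$\rho=\max\{|x-P'|,|x-P''|\},\qquad\bar\rho=\max\{\rho,g_j/2\},\qquad e_i=\delta_i(z')-\delta_i(z'').$$

The $e_i$ are integers with $|e_i|\le2H$. If $i_0$ is the first index with $e_{i_0}\ne0$, then

$$\sum_{i>i_0}g_i|e_i|\le\frac{2Hg_{i_0}}{\beta-1}\le\frac13g_{i_0}|e_{i_0}|.$$

Whether or not such an index exists, it follows that

$$\sum_{i\le j}g_i|e_i|\le2|P'-P''|\le4\rho.\tag{9}$$

We claim that

$$\Phi_j(z',x)+\Phi_j(z'',x)\ge4^{-j}\bar\rho^{\,2}.\tag{10}$$

By induction, the two terms are at least $4^{-j}(x-P')^2$ and $4^{-j}(x-P'')^2$, respectively. This settles the case $\rho\ge g_j/2$. If $\rho<g_j/2$, then $P'$ and $P''$ are multiples of $g_j$ at distance less than $g_j$, so they are equal. By (9), all the $e_i$ vanish. Since $z$ is not additive, one of $z'$ and $z''$ is not additive, and its term is at least $4^{-j}g_j^2$. This proves (10).

Next, (3) and (9) give

$$|\Pi(z'',x)-\Pi(z',x)|\le4H\rho+2H\sum_{i\le j}g_i|e_i|\le12H\bar\rho.$$

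Moreover, $g=g_j/\beta\le2\bar\rho/\beta$. Dropping the non-negative square in (4), we obtain

$$\Phi_{j+1}(z,x)\ge\Big(4^{-j}-\frac{24\cdot2^kH}{\beta}\Big)\bar\rho^{\,2}=\Big(4^{-j}-\frac{4^{-k}}2\Big)\bar\rho^{\,2}\ge\frac{4^{-j}}2\bar\rho^{\,2}.$$

Finally, $|x-P(z)|\le\rho+gH\le1.1\bar\rho$ and $g\le0.1\bar\rho$. So $(x-P(z))^2+g^2\le2\bar\rho^{\,2}$, and item 2 follows. □

## B Proof of Lemma 2

We follow the halving argument of [8], and reduce the degrees after each round. Let $F^0_{uu}(t)=t$ and $F^0_{uv}(t)=t+C_{uv}(t)$ for $u\neq v$, and define

$$F^{j+1}_{uv}=\min_{w\in V}F^j_{wv}\circ F^j_{uw}.$$

Then $F_{uv}=F^J_{uv}$ for $J=\lceil\log_2n\rceil$. For $j\le J$, each $F^j_{uv}$ is non-decreasing and $\Lambda$-Lipschitz, and lies between $t$ and $t+\hat C$. On $[\Theta,\infty)$ it equals $t$ plus a constant that a static computation provides.

Let $\eta_j=\eta(8\Lambda)^{j-J}$ and $M_0=\Theta+\hat C+1$. Take an integer $\Delta=(I+K)^{\mathcal O(1)}$ that is at least the input degrees and satisfies $2^\Delta\ge M_0/\eta_0$. The input provides exact tables for $j=0$. Suppose that we have $\eta_j$-tables of all the $F^j_{uv}$, with at most $Q$ cells and degree at most $\Delta$. Write $\xi=\eta_j$. We obtain the next tables in three steps.

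**Composition.** Let $f=F^j_{uw}$ and $g=F^j_{wv}$. Extend the table of $g$ by the exact cell $[\Theta,\infty)$. For any rational $y$, we can find $t_y\in[0,\Theta]$ such that

$$f\le y+2\xi\text{ on }[0,t_y),\qquad f\ge y-2\xi\text{ on }(t_y,\Theta].$$

Indeed, bisection on the table of $f$ gives an interval of length at most $\xi/\Lambda$. Its left end is $0$ or has table value below $y$. Its right end is $\Theta$ or has table value at least $y$. Take $t_y=0$ if the left end is $0$, and take the right end otherwise.

Cut the cells of $f$ at $t_{y-3\xi}$ and $t_{y+3\xi}$ for every endpoint $y$ of the table of $g$. This gives at most $3Q+2$ cells. On each of them, and for each such $y$, the position of the cell tells us that one of the following holds throughout:

$$f\le y-\xi,\qquad f\ge y+\xi,\qquad|f-y|\le5\xi.$$

If the third case occurs for some $y$, use the table value of $g$ at $y$ as a constant approximation of $g\circ f$. Otherwise, $f$ stays in one cell of $g$, at distance at least $\xi$ from its ends. The polynomial approximating $f$ then stays in that cell too, and we compose the two polynomials. In both cases the error is at most $6\Lambda\xi$ and the degree is at most $\Delta^2$.

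**Minimum.** Overlay the $n$ tables obtained for the different nodes $w$. In each cell, isolate the real roots of the nonzero pairwise differences of the polynomials, which takes polynomial time [3]. With $\mathcal O(n^2\Delta^2)$ rational cuts, every subcell either has no root in its interior or has length at most $\xi/\Lambda$.

In the first case, one polynomial is smallest throughout, and we keep it. In the second, we use the minimum at the left end as a constant. The error is now at most $7\Lambda\xi\le1$.

**Degree reduction.** Let $p$ be the polynomial of a cell of length $\ell$. It has degree at most $\Delta^2$, and $|p|\le M_0$ on the cell. Markov's inequality states that a polynomial of degree $q$, bounded by $M$ on an interval of length $\ell$, has derivative at most $2q^2M/\ell$ there in absolute value. Applying it repeatedly gives $|p^{(i)}|\le M_0(2\Delta^4/\ell)^i$.

Divide the cell into $4\Delta^4$ equal parts. On each part, replace $p$ by its Taylor polynomial of degree $\Delta$ at the left end. This adds at most $M_02^{-\Delta-1}\le\xi$ to the error, which is then at most $8\Lambda\xi=\eta_{j+1}$.

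One round multiplies the number of cells by $(n\Delta)^{\mathcal O(1)}$. The cuts from bisection and root isolation have $(I+K)^{\mathcal O(1)}$ bits, as they can be taken on a fixed dyadic grid. Composition, equal subdivision and Taylor expansion multiply the largest bit length by $\Delta^{\mathcal O(1)}$. Each round takes time polynomial in the size of its input and in $I+K$. After $J$ rounds, the total time is $(I+K)^{\mathcal O(\log n)}$. □
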